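# Means and Clusters of Arbitrarily Many Persistence Diagrams in Quasi-Polynomial Time, under a Tail Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Fréchet mean of persistence diagrams (PDs) minimizes the average squared 2-Wasserstein distance to the inputs. Its convex relaxation is tractable, but returns a measure rather than a diagram. We give a randomized algorithm that returns a diagram. For $N$ inputs with at most $n$ points each, and any $R,\varepsilon>0$, it runs in time $N^{O(1)}\exp\big((\log n)^{\varepsilon^{-O(1)}}\big)$. Its energy exceeds by at most $\varepsilon nR^2$ the cost of any solution whose matching lengths have exponential tails at scale $R$. This gives a quasi-polynomial $(1+\varepsilon)$-approximation scheme, with no restriction on $N$, whenever some optimal solution has such tails at a constant multiple of its root-mean-square length. The additive guarantee extends to $k$-means for fixed $k$. The main step shows that polylogarithmically many sampled diagrams suffice to optimize an electrical proxy for the energy. We do not remove the tail condition.

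## 1 Introduction

Persistence diagrams describe the topology of a data set by a finite multiset of points above the diagonal. They are compared by partial matchings, so averaging them is a combinatorial problem. One must choose the points of the mean together with one matching per input.

**Averaging PDs.** Turner et al. [17] alternate between matching and averaging, which converges to a local minimum. Lacombe, Cuturi and Oudot [11] let the mean be an arbitrary measure on a grid. Their problem is convex, and they use it to cluster thousands of diagrams.

The supplement of [11] argues that this relaxation always has a diagram among its minimizers, and the same statement appears in [6]. It fails for three inputs. Emami and Pass [7] give three planar three-point sets with no uniform three-point barycenter, and their example persists when placed far from the diagonal. Computing a near-optimal *diagram* from a large collection is therefore a separate problem.

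**Related work.** Measure-valued barycenters can be computed exactly in fixed dimension [2] and approximated in any dimension [18]. For diagrams, returning the best input loses a constant factor. The min–max analogue is NP-hard for three diagrams and has a 2-approximation [9].

Cohen-Addad [4] studies quasi-polynomial schemes for capacitated clustering, where a cluster need not take one point from each input. With that requirement, a dynamic program has to record flows for every input and becomes exponential in $N$. The barycenter coresets of [10] do not remove this cost, since their size is polynomial in $n$. We know of no published approximation scheme for diagram-valued means.

**Contributions.** We obtain a scheme for arbitrary $N$ that competes with every solution having exponential tails (Theorem 1 and Corollaries 1 and 2). It rests on two results.

1. We replace the marginal constraints of a matching by an electrical penalty. The resulting energy can be estimated, uniformly over the candidate means, from $(\log n)^{\varepsilon^{-O(1)}}$ random inputs (Proposition 4).
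2. We contract well-connected regions of negligible total mass so that the remaining planar problem has polylogarithmic treewidth (Proposition 5).

The tail condition concerns a solution and cannot in general be read off the input. Proposition 7 gives a class of inputs for which it can be enforced at small cost.

**Notations.** We assume that $n\ge8$ and that $\varepsilon$ is below a small absolute constant. Constants in $O(\cdot)$ are absolute. We write $\mathrm{plog}$ for any quantity bounded by $(\varepsilon^{-1}\log n)^{O(1)}$. Arithmetic operations have unit cost.

## 2 Background on PDs and networks

**Diagrams and matchings.** Let $\Delta$ be the diagonal and $h(x)$ the distance from $x$ to $\Delta$. We identify a diagram with its counting measure. A matching $\gamma$ between two diagrams pair some of their points and sends the others to $\Delta$. Each resulting edge has a Euclidean length $\ell$. Put
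$$\|\gamma\|_q^q=\sum_{e\in\gamma}\ell_e^q,\qquad \mathrm{wt}(\gamma)=\sum_{e\in\gamma}(1+\ell_e)^{16},\qquad d(X,D)=\min_\gamma\|\gamma\|_2 .$$
Matchings compose, and $\|\cdot\|_q$ is subadditive under composition.

**Fréchet means.** The energy of a diagram $X$ is $\mathcal E(X)=\frac1N\sum_id(X,D_i)^2$, and its minimum is $\mathrm{OPT}$.

**Definition.** A *solution* is a diagram with matchings $\gamma_1,\dots,\gamma_N$ to the inputs. Its *cost* is $\frac1N\sum_i\|\gamma_i\|_2^2$. It has *tail scale $R$* if
$$\frac1N\sum_{i}\sum_{e\in\gamma_i}\big(\cosh(\ell_e/R)-1\big)\le n .$$

Such a solution has cost at most $2nR^2$. Nothing is assumed about the density, the multiplicities or the spread of the points.

**Electrical flows.** In a graph with resistances $r_e$, a flow $f$ has energy $\|f\|^2=\sum r_ef_e^2$. In the coordinates $\sqrt{r_e}f_e$, let $\Pi$ be the orthogonal projection whose kernel is the space of circulations.

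**(F1)** [15] For every weighted graph with $m\ge2$ edges, the matrix $(|\Pi_{ee'}|)$ has spectral norm $O(\log^2m)$.

**Graph decompositions.** We use two more published results.

**(F2)** [14, 3] A connected capacitated graph on $m$ vertices has a hierarchy of *clusters* of depth $O(\log m)$, computable in polynomial time, whose root is the vertex set and whose leaves are the singletons. For a non-singleton cluster $P$, let $c_P(v)$ be the capacity of the edges at $v$ that leave the child of $P$ containing $v$. Then, with $\alpha=(\log m)^{-O(1)}$,
$$\mathrm{cap}(U,P\setminus U)\ge\alpha\min\{c_P(U),c_P(P\setminus U)\}\quad\text{for all }U\subset P .$$
In particular, clusters are connected.

**(F3)** [5] A planar graph covered by $t$ balls of radius $r\ge1$ has treewidth $O(r\sqrt t)$. A tree decomposition of this width can be found in polynomial time [16].

## 3 Estimating the energy from few diagrams

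We rescale so that $R=1$. Omitted proofs are in the supplementary material.

**Discretization.** Let $Z$ be a grid of mesh $\varepsilon^2$, aligned with $\Delta$ and strictly above it. We call its points *cells* and snap the inputs to it. Set $\rho=C_0\log(n/\varepsilon)$, where $C_0,C_1,\dots$ are large absolute constants.

For a *reference* diagram $A$ chosen among the inputs, define two sets.

- $I$ consists of the indices $i$ that admit a matching $\beta_i$ from $A$ to $D_i$ with lengths at most $2\rho/3$ and weight at most $C_1n/\varepsilon^3$. Finding $\beta_i$ is an assignment problem.
- $Z_0$ consists of the cells of $A$, and of the cells that lie within $\rho$ of a point of $D_i$ for at least $\varepsilon N/2$ indices $i$. Double counting gives $|Z_0|\le n\,\mathrm{plog}$.

**Proposition 1.** *Fix a solution of tail scale $1$ and cost $V$. For some choice of $A$, we have $|I|\ge N/2$ and the following hold.*

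*(i) There is a diagram $X^*$ on $Z_0$ with at most $n/\varepsilon$ points, and there are matchings $\gamma_i$ from $X^*$ to $D_i$ for $i\in I$, with lengths at most $\rho$ and weights $O(n/\varepsilon^3)$, such that $\operatorname{avg}_{i\in I}\|\gamma_i\|_2^2\le V+O(\varepsilon n)$.*

*(ii) If $\operatorname{avg}_{i\in I}d(X,D_i)^2\le V+O(\varepsilon n)$, then $\mathcal E(X)\le V+O(\varepsilon n)$ for the original inputs.*

**The network of a candidate.** To a diagram $X$ on $Z_0$ we attach a network on $Z\cup\{\Delta\}$ with two kinds of edges.

- Each point $x$ of $X\sqcup A$, counted with multiplicity, has a *spoke* to every $z\in Z\cup\{\Delta\}$ at distance $\ell\le20\rho$. Loops are included. The resistance is $(1+\ell)^8$.
- Let $\deg z$ be the number of spokes into a cell $z$, and $w_z$ their total conductance. If $h(z)\le\rho$ and $\deg z>0$, there is a *drain* from $z$ to $\Delta$ with resistance $(1+h(z))^8/w_z$.

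Write $\partial f$ for inflow minus outflow on cells, and $\|e\|_*=\min\{\|f\|:\partial f=e\}$. Put $M=C_2\varepsilon^{-4}$. We call $X$ *admissible* if $|X|\le Mn$ and $\|X-A\|_*^2\le Mn$.

**Relaxing the marginals.** A *pseudo-plan* $p=(\pi,y)$ from $X$ to $D_i$ has two parts.

- For each $x\in X$, $\pi_x$ is a probability vector on the spokes of $x$.
- For each cell, $y_z=D_i(z)$ if $h(z)>\rho$, and $0\le y_z\le\min\{D_i(z),\deg z\}$ otherwise.

Let $\mathrm{in}(\pi)$ be the mass that $\pi$ delivers to the cells. The cost and the defect of $p$ are
$$c(p)=\sum_{x,z}\pi_{xz}\ell_{xz}^2+\sum_z(D_i(z)-y_z)h(z)^2,\qquad e(p)=\mathrm{in}(\pi)-y .$$
Define $\mathrm{wt}(p)$ like $c(p)$, with each squared length $t^2$ replaced by $(1+t)^{16}$.

The matching $\beta_i$ gives a pair $(\pi^0,y^0)$ on the spokes of $A$, with $y^0=\mathrm{in}(\pi^0)$. Let $v(p)$ be the flow equal to $\pi$ on the spokes of $X$, to $-\pi^0$ on those of $A$, and to $y-y^0$ on the drains. Then
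$$\partial v(p)=e(p)-(X-A).\tag{1}$$
With $\eta=\varepsilon/M$ and $\lambda=C_3M\varepsilon^{-7}$, our proxy for $d(X,D_i)^2$ is
$$G_i(X)=\min_p\ c(p)+\eta\|v(p)\|^2+\lambda\|e(p)\|_*^2 .$$

The next proposition is a counterpart, for diagrams, of the comparison between $W_2$ and the $H^{-1}$ norm [13].

**Proposition 2** (The proxy is sound). *For admissible $X$ and $i\in I$,*
$$(1-\varepsilon)\,d(X,D_i)^2\le(1+\varepsilon)\,G_i(X)+\varepsilon n .$$

**Proposition 3** (Light plans have small energy). *If $y_z\le\mathrm{in}(\pi)(z)$ at every drain, then $\|v(p)\|^2\le2\,\mathrm{wt}(p)+2\,\mathrm{wt}(\beta_i)$.*

**Sampling.** There are exponentially many candidates, so a union bound would need about $n$ sampled diagrams. However, $G_i(X)$ can be approximated by a number of gradient steps that depends only on $\varepsilon$. By (F1), each step can be made sparse. A polylogarithmic number of bits about $X$ therefore determines $G_i(X)$ approximately, for most $i$.

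**Proposition 4** (Uniform estimation). *For a suitable $s=(\log n)^{\varepsilon^{-O(1)}}$, let $i_1,\dots,i_s$ be independent and uniform in $I$. With probability at least $9/10$, every admissible $X$ satisfies*
$$\Big|\frac1s\sum_{j=1}^sG_{i_j}(X)-\operatorname{avg}_{i\in I}G_i(X)\Big|=O(\varepsilon n).$$

## 4 Computing means and clusters

To describe the treatment of the sample, we relabel it $D_1,\dots,D_s$. We put $D_0=A$, with $\beta_0$ the identity.

**Bricks.** Tile the half-plane with squares of side $6\rho$, in rows parallel to $\Delta$, shifting alternate rows by $3\rho$. Keep the *bricks* that contain a point of $D_0,\dots,D_s$. Their adjacency graph is planar, and two points at distance at most $2\rho$ lie in equal or adjacent bricks.

Bricks in the first row are *low*, and the others are *high*. Let $W(B)$ be the number of points of $A$ within $2\rho$ of $B$. Then $\sum_BW(B)=O(n)$, and $W(B)\ge1$ for high bricks. For a set $S$ of bricks, $\partial S$ denotes those adjacent to a kept brick outside $S$.

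**Proposition 5** (Freezing). *For $0<\theta<1$, one can compute in polynomial time disjoint connected sets of high bricks, called frozen, with three properties.*

*(i) The frozen bricks satisfy $\sum W(B)\le\theta n$.*

*(ii) Contracting each frozen set leaves a graph of treewidth at most $\mathrm{plog}/\theta$.*

*(iii) Let $S$ be frozen, and let $b$ be a zero-sum demand on $\partial S$ with $|b(B)|\le W(B)$. Then $b$ can be routed inside $S$ with flow at most $\mathrm{plog}\cdot(W(B)+W(B'))$ on each edge $BB'$.*

A dynamic program then only has to enforce the total balance of each frozen set. By (i) and (iii), the remaining defect has small energy.

**Proposition 6** (Solving the sample). *In time $\exp(s\cdot\mathrm{plog})$ one can compute a diagram $X$ with the following guarantee. Suppose that $A$ and $\gamma_i$ are as in Proposition 1, and that $V_s=\frac1s\sum_{i=1}^s\|\gamma_i\|_2^2\le3n$. Then $X$ is admissible and $\frac1s\sum_{i=1}^sG_i(X)\le V_s+O(\varepsilon n)$.*

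> **Algorithm 1: Diagram-valued mean**
>
> **Input:** diagrams $D_1,\dots,D_N$, scale $R$, accuracy $\varepsilon$.
>
> 1. Rescale the inputs and snap them to $Z$.
> 2. For each input $A$, compute $I$, $(\beta_i)$ and $Z_0$, draw $s$ indices from $I$, and apply Proposition 6.
> 3. Return the candidate of least energy.

**Theorem 1.** *Given $N$ diagrams with at most $n$ points each, and $R,\varepsilon>0$, a randomized algorithm computes a diagram $X$ in time $N^{O(1)}\exp\big((\log n)^{\varepsilon^{-O(1)}}\big)$. With probability at least $2/3$,*
$$\mathcal E(X)\le V+\varepsilon nR^2$$
*for the cost $V$ of every solution of tail scale $R$.*

*Proof.* Fix such a solution with cost within $\varepsilon n$ of the infimum, and take $A$ from Proposition 1. Each $\|\gamma_i\|_2^2$ is $O(n/\varepsilon^3)$, and we may assume $s\ge\varepsilon^{-9}$. By Chebyshev's inequality, $V_s\le V+O(\varepsilon n)\le3n$ with probability at least $9/10$.

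Proposition 6 gives an admissible $X$ whose sampled proxy is at most $V+O(\varepsilon n)$. Proposition 4 transfers this bound to $\operatorname{avg}_IG_i(X)$. Proposition 2 transfers it to $\operatorname{avg}_Id(X,D_i)^2$, and Proposition 1(ii) to $\mathcal E(X)$. Finally, divide $\varepsilon$ by an absolute constant. ∎

**Corollary 1** (Relative error). *Let $K\ge1$ be given, and suppose that some optimal solution has tail scale $K\sqrt{\mathrm{OPT}/n}$. Then a diagram of energy at most $(1+\varepsilon)\mathrm{OPT}$ can be found with probability $2/3$ in time $N^{O(1)}\exp\big((\log n)^{(K/\varepsilon)^{O(1)}}\big)$.*

*Proof.* By the triangle inequality, $U=\min_j\mathcal E(D_j)$ lies in $[\mathrm{OPT},4\,\mathrm{OPT}]$. Apply Theorem 1 with $R=K\sqrt{U/n}$ and accuracy $\varepsilon/(4K^2)$. ∎

**Clustering.** A *$k$-solution* has $k$ centers and matches each input to one of them. Its cost and tail scale are defined by the same formulas.

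**Corollary 2** ($k$-means). *In time $N^{O(k)}\exp\big((\log n)^{(k/\varepsilon)^{O(1)}}\big)$ one can compute diagrams $X_1,\dots,X_k$ such that, with probability $2/3$,*
$$\frac1N\sum_i\min_jd(X_j,D_i)^2\le V+\varepsilon nR^2$$
*for the cost $V$ of every $k$-solution of tail scale $R$.*

**A condition on the input.** Long edges are dispensable when the points fill a region evenly. Call a matching *perfect* if it does not use $\Delta$.

**Proposition 7.** *Let the inputs have exactly $n$ points each, in a square $Q$ tiled by unit squares. Suppose that each unit square contains between $1$ and $K$ points of $D_1$, and that each $D_i$ has a perfect matching to $D_1$ with lengths at most $K$. Let $V$ be the least cost of a solution made of perfect matchings. Then some solution of cost at most $V+\varepsilon n$ has tail scale $\exp(O(K^4/\varepsilon))$.*

On these inputs, Theorem 1 reaches energy $V+\varepsilon n$ in quasi-polynomial time for fixed $K$ and $\varepsilon$, with no assumption on the optimum.

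## 5 Conclusion

Under a tail condition, the number of diagrams is not an obstacle to computing an almost optimal diagram-valued mean. A polylogarithmic sample is enough, and planarity makes the sample tractable. The running time is not practical.

We have not obtained a relative-error scheme for all inputs. The remaining case is that of optima in which rare long edges play an essential role. Whether polynomial time is possible under the tail condition is also open.

## 6 Supplementary material

### 6.1 Omitted proofs from Section 3

**Proof of Proposition 1.** The tail condition gives $V\le2n$ and $\operatorname{avg}_i\|\gamma_i\|_{16}^{16}=O(n)$.

*Pruning.* Delete each point $x$ of the mean that is matched off the diagonal in a fraction $p<\varepsilon$ of the inputs, and send its partners to $\Delta$. At most $n/\varepsilon$ points remain.

With $h=h(x)$, an edge of length $\ell$ at $x$ becomes an edge of length at most $h+\ell$, and
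$$(h+\ell)^2\le \frac{h^2}{2\varepsilon}+\frac{\ell^2}{1-2\varepsilon}.$$
The edges from $x$ to $\Delta$ disappear, and they cost $(1-p)h^2\ge ph^2/(2\varepsilon)$. So the cost grows by a factor of at most $1/(1-2\varepsilon)$. In the same way, the average sixteenth moment grows by a factor of at most $2^{15}$. Also $h=O(\log n)$, because $(1-p)(\cosh h-1)\le n$.

*Snapping.* Snap the mean and the inputs to $Z$, and call the resulting mean $X^*$. Each matching has at most $2n/\varepsilon$ edges, whose lengths change by $O(\varepsilon^2)$. The cost is now at most $V+O(\varepsilon n)$, and the average sixteenth moment is still $O(n)$. Snapping the inputs changes $\mathcal E^{1/2}$ by $O(\varepsilon^2\sqrt n)$.

*Light indices.* Call $i$ light if $\gamma_i$ has lengths at most $\rho/3$ and $\|\gamma_i\|_{16}^{16}\le Cn/\varepsilon^3$. Apply Markov's inequality to the original $\cosh$ sums and to the sixteenth moments. For large $C$ and $C_0$, at most $2\varepsilon^3N$ indices are not light. By Hölder's inequality,
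$$\frac1N\sum_{i\text{ not light}}\|\gamma_i\|_2^2\le\big(2\varepsilon^3\cdot 2n/\varepsilon\big)^{7/8}\,O(n)^{1/8}=O(\varepsilon n).\tag{2}$$

Every point of $X^*$ has a partner in at least $\varepsilon N/2$ light inputs, so it lies in $Z_0$. Let $A$ be a light input. Composing matchings shows that $I$ contains every light index.

For the other $i\in I$, replace $\gamma_i$ by the matching from $X^*$ to $A$ followed by $\beta_i$. Its lengths are at most $\rho$ and its weight is $O(n/\varepsilon^3)$, so the computation (2) applies to the new matchings too. This proves (i).

For (ii), averaging the triangle inequality over $I$ gives $d(X,X^*)^2=O(n)$. Together with (2), this shows that the indices outside $I$ contribute $O(\varepsilon n)$ to $\mathcal E(X)$. ∎

**Proof of Proposition 2.** Write $D=D_i$ and $d=d(X,D)$. Take an optimal matching and optimal dual variables:
$$\varphi(x)+\psi(y)\le|x-y|^2,\qquad \varphi\le h^2,\qquad\psi\le h^2,\qquad \sum_X\varphi+\sum_D\psi=d^2 .$$
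Put $\varphi=0$ on $\Delta$. For $y\in D$, let $x_y\in X\cup\Delta$ be its partner. For $y\in\Delta$, let $x_y=y$. In both cases $x_y$ minimizes $|x-y|^2-\varphi(x)$ over $X\cup\Delta$.

Define
$$u(z)=\min_{x\in X\cup\Delta}\ (1+\varepsilon)|x-z|^2-\varphi(x).$$
Then $u=0$ on $\Delta$, $u\le(1+\varepsilon)h^2$ everywhere, and $u\ge\psi$ on $D$. Hence every pseudo-plan satisfies
$$(1+\varepsilon)c(p)\ge\sum_X\varphi+\langle u,\mathrm{in}(\pi)\rangle+\langle u,D-y\rangle\ge d^2+\langle u,e(p)\rangle.\tag{3}$$

The factor $1+\varepsilon$ makes $u$ regular. Let $x$ attain the minimum at $z$, and put $g(z)=|x-z|$. For $y\in D\cup\Delta$, add the minimality inequalities for $x$ at $z$ and for $x_y$ at $y$. This gives
$$(1+\varepsilon)g(z)^2\le|x-y|^2+(1+\varepsilon)|x_y-z|^2 .$$
Since $|x-y|^2\le(1+\varepsilon/2)g(z)^2+(1+2/\varepsilon)|z-y|^2$, we obtain
$$g(z)=O(\varepsilon^{-1})\,\big(|z-y|+|y-x_y|\big).\tag{4}$$
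Using each minimizer at the other point also gives
$$|u(z)-u(z')|\le2|z-z'|\,\big(2\max\{g(z),g(z')\}+|z-z'|\big).\tag{5}$$

For $x\in X\sqcup A$, let $y\in D\cup\Delta$ be its partner in the optimal matching or in $\beta_i$, and put $b_x=|x-y|+|y-x_y|$. Then $\sum_xb_x^2=O(d^2+Mn)$.

By (4) and (5), the squared difference of $u$ along a spoke of $x$ is $O(\varepsilon^{-2})(1+\ell)^4(1+b_x^2)$. Along a drain it is $O(\varepsilon^{-2})h(z)^4$, as one sees by taking for $y$ the projection of $z$ on $\Delta$. For each $x$ we have $\sum_z(1+\ell_{xz})^{-4}=O(\varepsilon^{-4})$. Therefore the Dirichlet energy of $u$ satisfies
$$\mathcal D(u):=\sum_e\frac{(\nabla_eu)^2}{r_e}=O(\varepsilon^{-6})(Mn+d^2).$$

For large $C_3$,
$$|\langle u,e\rangle|\le\|e\|_*\mathcal D(u)^{1/2}\le\lambda\|e\|_*^2+\varepsilon(n+d^2).$$
Insert this in (3) and minimize over $p$. ∎

**Proof of Proposition 3.** The spokes contribute at most $\mathrm{wt}(p)+\mathrm{wt}(\beta_i)$.

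At a drain, put $a=y_z+y^0_z$ and $b=2D_i(z)-a$. Both bound $|y_z-y_z^0|$. So the drain contributes at most
$$\frac{(1+h(z))^8}{w_z}\,a^{3/2}b^{1/2}\le\frac12\Big(\frac{a^3}{w_z^2}+(1+h(z))^{16}\,b\Big).$$
Let $m_e\in[0,1]$ be the masses that $\pi$ and $\pi^0$ put on the spokes into $z$. Then $a\le\sum m_e$. Hölder's inequality gives
$$a^3/w_z^2\le\sum m_e^3r_e^2\le\sum m_e(1+\ell_e)^{16}.$$
Summing over the drains finishes the proof. ∎

**Proof of Proposition 4.** Fix an admissible $X$, and use the coordinates $\sqrt{r_e}f_e$. The network has at most $n\,\mathrm{plog}$ edges. In this proof $B$ denotes quantities of size $\varepsilon^{-O(1)}$.

*Step 1: few gradient steps suffice.* Let $\zeta$ be the flow of least energy with $\partial\zeta=X-A$. By (1), $\|e(p)\|_*=\|\Pi v+\zeta\|$ for $v=v(p)$. So $G_i(X)$ is the minimum of
$$J(v)=c_0+\lambda\|\zeta\|^2+\langle v,a(v)\rangle,\qquad a(v)=q+\eta v+\lambda\Pi v+2\lambda\zeta .\tag{6}$$
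Here $c_0=\sum_z(D_i(z)-y^0_z)h(z)^2$ depends only on $i$. The vector $q$ equals $\ell^2/\sqrt r$ on the spokes of $X$, $-h^2/\sqrt r$ on the drains, and $0$ elsewhere. It satisfies $\|q\|^2\le Bn$.

The feasible set is a product of convex sets over *blocks*. A block is either the set of spokes of one point or a single drain, and it has at most $\mathrm{plog}$ coordinates.

Every feasible $v$ satisfies $|v_e|\le\nu_e$, where $\nu_e=\sqrt{r_e}$ on spokes and $\nu_e=\sqrt{r_e}\deg z$ on drains. Since $w_z\ge\deg z/\mathrm{plog}$, we have $\|\nu\|^2\le n\,\mathrm{plog}$.

Start from the pseudo-plan $v^0$ that uses the loops and has $y=y^0$. Then $\|v^0\|^2\le Bn$ and $J(v^0)\le Bn$. Hence $0\le G_i(X)\le Bn$, and the minimizer $v^*$ has $\|v^*\|^2\le Bn$.

Run projected gradient descent with step $1/L$, where $L=2(\eta+\lambda)$. The iteration map is nonexpansive, and
$$J(v^T)-J(v^*)\le L\|v^0-v^*\|^2/(2T).$$
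So $T=\varepsilon^{-O(1)}$ steps give error at most $\varepsilon n$, and all iterates satisfy $\|v^t\|^2\le Bn$.

*Step 2: each step can be made sparse.* Let $S=(|\Pi_{ee'}|)$ and $\Lambda=2\|S\|+1$. By (F1), $\Lambda\le\mathrm{plog}$. The vector $\mu=\sum_{j\ge0}(S/\Lambda)^j\mathbf 1$ satisfies $S\mu\le\Lambda\mu$ and $1\le\mu_e\le\sqrt n\,\mathrm{plog}$.

In row $e$, choose $e'$ with probability $P_{ee'}=S_{ee'}\mu_{e'}/(\Lambda\mu_e)$ and keep the single entry $\Pi_{ee'}/P_{ee'}$. With the remaining probability, keep nothing. Let $\tilde\Pi$ be the average of $m$ independent such matrices. It is unbiased, and for every fixed $v$,
$$\mathbb E\|\tilde\Pi v-\Pi v\|^2\le\frac\Lambda m\sum_{e,e'}S_{ee'}\frac{\mu_e}{\mu_{e'}}v_{e'}^2\le\frac{\Lambda^2}m\|v\|^2 .$$

Use a fresh $\tilde\Pi$ in each gradient step, and call the iterates $\tilde v^t$. The errors $\delta_t=(\mathbb E\|\tilde v^t-v^t\|^2)^{1/2}$ obey
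$$\delta_{t+1}\le\delta_t+\Lambda m^{-1/2}\big(\delta_t+\sqrt{Bn}\big).$$
Use one more fresh matrix to compute $\tilde a$ from $\tilde v^T$, as in (6). For a large enough $m=\mathrm{plog}$,
$$\mathbb E\big|\langle\tilde v^T,\tilde a\rangle-\langle v^T,a(v^T)\rangle\big|\le\varepsilon n,\qquad \mathbb E\|\tilde a\|^2\le Bn .$$

Finally, estimate $\langle\tilde v^T,\tilde a\rangle$ by sampling coordinates with probabilities $\nu_e^2/\|\nu\|^2$. One sample has second moment at most $\|\nu\|^2\,\mathbb E\|\tilde a\|^2\le n^2\,\mathrm{plog}$. So $\mathrm{plog}$ samples estimate $G_i(X)$ with expected error $O(\varepsilon n)$.

*Step 3: a short description of $X$.* None of these random choices depends on $i$. We unroll the computation, as for local algorithms [12]. A block at one step depends on at most $\mathrm{plog}$ blocks at the previous step. So only $\mathrm{plog}^{\,T+2}$ blocks are visited.

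For each visited block, record:

- its cell, or its index in $A$;
- the values of $r$, $\deg$ and $\zeta$ on it;
- the sampled matrix entries, with pointers to the blocks they refer to.

Record also $\|\zeta\|^2$ and the final sampling weights. This record, together with $(D_i,\beta_i)$, determines the estimate.

A location takes $O(\log(n/\varepsilon))$ bits because $|Z_0|\le n\,\mathrm{plog}$. The recorded reals and the Lipschitz constants of the operations are $(n/\varepsilon)^{O(1)}$. Rounding the reals to $O(T\log(n/\varepsilon))$ bits therefore changes the estimate by at most $\varepsilon n$. The record has $b=(\log n)^{\varepsilon^{-O(1)}}$ bits in total.

After clipping, we obtain a fixed family $\mathcal F$ of at most $2^b$ functions $I\to[0,Bn]$. For each admissible $X$, a random $F\in\mathcal F$ satisfies $\mathbb E|F(i)-G_i(X)|=O(\varepsilon n)$ for every $i$.

*Step 4: uniformity.* For each $X$ and each list of $s$ indices, some $F\in\mathcal F$ has average error $O(\varepsilon n)$ on that list. By symmetrization and Massart's finite-class inequality, the expected supremum of the deviation in Proposition 4 is
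$$O\big(\varepsilon n+Bn\sqrt{b/s}\big).$$
Take $s=B^2b/\varepsilon^2$ and apply Markov's inequality. ∎

### 6.2 Omitted proofs from Section 4

**Proof of Proposition 5.** Give each edge $BB'$ with a high endpoint the capacity $W(B)+W(B')$. Merge all low bricks into one vertex $\bot$. The resulting graph has $O(n)$ vertices, capacities at least $1$, and total capacity $O(n)$. Apply (F2) to each component.

The frozen sets will be non-singleton clusters that avoid $\bot$. For such a cluster $S$ and $B\in\partial S$, we have $c_S(B)\ge W(B)$. So a demand as in (iii) satisfies $|b(U)|\le\alpha^{-1}\mathrm{cap}(U,S\setminus U)$ for all $U\subset S$. The max-flow min-cut theorem gives (iii).

*Each level has small diameter.* Fix a cluster $P$ and contract its children. Let $U_j$ be the union of the children within $j$ hops of a given child. The edges from $U_j$ to $P\setminus U_j$ are counted in $c_P(U_{j+1}\setminus U_j)$. So $c_P(U_{j+1})\ge(1+\alpha)c_P(U_j)$ as long as $c_P(U_j)\le c_P(P)/2$. The contracted graph therefore has diameter $O(\alpha^{-1}\log n)\le\mathrm{plog}$.

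*Partial refinements have small treewidth.* Let $\mathcal T$ be a set of non-singleton clusters, called *open*, that is closed under taking ancestors and includes all those containing $\bot$. Its *parts* are the maximal clusters that are not open, with $\bot$ replaced by the individual low bricks. Let $H_{\mathcal T}$ be the brick graph with each part contracted.

We claim that if $\mathcal T$ has $t$ minimal elements, then
$$\mathrm{tw}(H_{\mathcal T})\le\mathrm{plog}\cdot\sqrt{t+1}.\tag{7}$$
Add an apex adjacent to all low bricks, which preserves planarity. Take as centers the apex and one child of each minimal open cluster.

Consider a part with parent $P$. If $P$ is minimal, a walk of $\mathrm{plog}$ hops among the children of $P$ reaches its center. Otherwise, walk towards an open child of $P$ and stop on first entering an open child. We are then in a part whose parent is deeper than $P$. If a walk meets $\bot$, we step to the apex instead.

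After $O(\log n)$ such stages we reach a center. Parts with no parent are isolated or adjacent to the apex. Now (F3) proves (7).

*Recursion.* The mass $\mu(U)$ of a union of parts is the sum of $W$ over its high bricks. Start with the whole graph and the smallest $\mathcal T$. For a parameter $m$, process a region $U$ of positive mass as follows.

1. Open every non-singleton cluster that lies inside a part of $U$ and has mass above $\mu(U)/m$. This adds at most $m$ minimal elements to $\mathcal T$.
2. Using (7), remove a set of parts from $U$ so that each remaining component has mass at most $\mu(U)/2$.
3. Freeze the removed parts that are not single bricks. Recurse on each component, with its own copy of $\mathcal T$.

The recursion has depth $O(\log n)$, so $t=O(m\log n)$ throughout. Each step removes at most $\mathrm{plog}\cdot\sqrt m$ parts and freezes mass at most $\mathrm{plog}\cdot\mu(U)/\sqrt m$. The total frozen mass is at most $n\,\mathrm{plog}/\sqrt m$.

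Regions of mass zero are paths of low bricks. Taking as bags the parts removed along each branch of the recursion, plus two consecutive bricks of such a path, gives a tree decomposition of width $\mathrm{plog}\cdot\sqrt m$. Choose $m=\mathrm{plog}/\theta^2$. ∎

**Proof of Proposition 6.** Apply Proposition 5 with $\theta=1/\mathrm{plog}$, to be fixed at the end.

*The integer program.* An *item* is a site $x\in Z_0$ with targets $z_0,\dots,z_s$. Each $z_i$ is $\Delta$ or a cell occupied by $D_i$, and lies within $\rho$ of $x$. We exclude items whose targets all lie in one frozen set.

For a multiset of items, let $\mathrm{in}_i(z)$ count those with $z_i=z$. We impose three constraints.

- (a) A site with $h(x)>\rho$ carries at most as many items as there are points of $A$ within $\rho$ of it. Any other site carries at most $n/\varepsilon$ items.
- (b) For a cell $z$ outside the frozen sets, $\mathrm{in}_i(z)\le D_i(z)$, with equality if $h(z)>\rho$. The leftover points are sent to $\Delta$.
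- (c) For each frozen $S$, the number $D_i(S)-\mathrm{in}_i(S)$ does not depend on $i$, and $\mathrm{in}_0(S)\le A(\partial S)$.

Let $c_i$ and $\omega_i$ be the sums of $\ell^2$ and of $(1+\ell)^{16}$ over the edges $(x,z_i)$ and the leftover points of $D_i$. We minimize
$$\Phi=\varepsilon^4\omega_0+\frac1s\sum_{i=1}^s(c_i+\varepsilon^4\omega_i).$$
If the program is infeasible, we return $A$.

Each vertex of the contracted brick graph carries at most $s\cdot\mathrm{plog}$ counters $\mathrm{in}_i$, all bounded by $n$. The possible targets of one site lie in a clique, hence in one bag. For each site, a knapsack recursion over its $\mathrm{plog}^{\,s+1}$ items finds the cheapest multiset for each vector of counter increments.

Dynamic programming over the tree decomposition, with the counters of a bag as the state, then solves the program in time $\exp(s\cdot\mathrm{plog})$. Constraints (b) and (c) are checked, and leftovers are charged, when a vertex is forgotten.

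*The optimum is small.* Each point of $X^*$ defines targets through the matchings $\gamma_i$. Discard the points whose targets all lie in one frozen set.

Constraints (a) and (b) are immediate. In (c), $D_i(S)-\mathrm{in}_i(S)$ is the number of points discarded in $S$. An item with a target in $S$ has no target on $\Delta$, and it has another target outside $S$ within distance $2\rho$. So its targets in $S$ lie in $\partial S$, which gives the rest of (c).

Thus the optimum satisfies $\Phi\le V_s+O(\varepsilon n)$. In particular, $\omega_0$ and the average of the $\omega_i$ are $O(n/\varepsilon^4)$.

*Completion.* For each frozen $S$, choose a set $A_S$ of $\mathrm{in}_0(S)$ points of $A$ in $\partial S$. For every other point $a$ of $A$ in $S$, add a point at $a$ with targets $\beta_i(a)$. Let $X$ consist of these points and the sites of the chosen items.

The $i$-th targets define a pseudo-plan $p_i$, with $y_z=\mathrm{in}_i(z)$ when $h(z)\le\rho$. The added points contribute at most $\theta n\,\mathrm{plog}$ to its cost and to its weight.

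*The defect.* We have $e(p_i)=\sum_Se_S$, where
$$e_S=\mathrm{in}_i|_S+\sum_{a\in(A\cap S)\setminus A_S}\delta_{\beta_i(a)}-D_i|_S .$$
By (c), $e_S$ has total mass zero. Every point of $D_i$ in $S$ has the form $\beta_i(a)$. Hence the terms with both $a$ and $\beta_i(a)$ in $S$ cancel, except those with $a\in A_S$.

Each remaining unit of mass can be assigned to a brick $B\in\partial S$ within distance $\rho$. By (a) and the definition of $W$, this can be done with at most $\mathrm{plog}\cdot W(B)$ units per brick. Move these units to one fixed cell of $B$. Then route the resulting demand between the fixed cells, using Proposition 5(iii).

We realize these transfers on spokes. A transfer attached to $B$, or to an edge $BB'$, is spread evenly over the points of $A$ counted in $W(B)$, or in $W(B)+W(B')$. Each such point lies within $20\rho$ of both cells involved, so it can pass its share along two spokes.

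At most $\theta n$ points of $A$ are used, and each carries total flow at most $\mathrm{plog}$. Therefore $\|e(p_i)\|_*^2\le\theta n\,\mathrm{plog}$.

*Conclusion.* Choose $\theta$ so that both bounds $\theta n\,\mathrm{plog}$ are at most $\varepsilon n/\lambda$. We have $|X|\le\mathrm{wt}(p_0)=O(n/\varepsilon^4)$. By (1) and Proposition 3 with $i=0$, also $\|X-A\|_*^2=O(n/\varepsilon^4)$. These constants do not depend on $C_2$, so $X$ is admissible for large $C_2$.

Proposition 3 also bounds the average of $\eta\|v(p_i)\|^2$ by $O(\varepsilon n)$. Testing $G_i(X)$ with $p_i$ finishes the proof. ∎

**Proof of Corollary 2.** Take $R=1$ and $\varepsilon'=\varepsilon/(Ck)$ with $C$ large. Consider a cluster that contains a fraction $\phi$ of the inputs.

Suppose $\phi\le\varepsilon'^2$. Prune its center as in Proposition 1, with threshold $1/4$. Each matching then has at most $5n$ edges. By Hölder's inequality, the cluster contributes $O(\phi^{7/8}n)=O(\varepsilon'n)$ to the cost. Using its best member as the center loses a factor of at most $4$.

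Suppose $\phi>\varepsilon'^2$. The cluster has tail scale $1$ once $n$ is replaced by a power of two $n'\in[n/\phi,2n/\phi]$, and we try all such values. Theorem 1 with accuracy $\varepsilon'$ then incurs a weighted error $\phi\varepsilon'n'=O(\varepsilon'n)$.

We can generate the candidates of Algorithm 1 without knowing the cluster.

- Try every input as $A$.
- Define $Z_0$ from all inputs, with threshold $\varepsilon'^3N/2$. This gives a superset of the required set, still of size $n\,(\log n/\varepsilon')^{O(1)}$.
- Draw $100s/\varepsilon'^2$ uniform indices and try every subsequence of length $s$. With probability at least $0.9$, at least $s$ draws belong to the cluster's set $I$. The first $s$ of them are independent and uniform in that set.

Repeat $O(\log(2k))$ times, add the inputs to the list of candidates, and return the best $k$ candidates. ∎

**Proof of Proposition 7.** We use Lipschitz truncation [1] in the following form. Let $F=a+b$ be an integer circulation on a rectangular grid, with $|a|\le\kappa$ and $\kappa\ge1$. Then some integer circulation $F'$ with $|F'|=O(\kappa)$ differs from $F$ on $O(\|b\|_1/\kappa)$ edges.

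To see this, write $F$ as the rotated gradient of an integer function on the faces, extended by zero outside the rectangle. By the pointwise Poincaré and Hardy inequalities [8], this function is $O(\kappa)$-Lipschitz on the union of the exterior and the set where the maximal function of $|b|$ is at most $\kappa$. The complement has $O(\|b\|_1/\kappa)$ faces. Extend by McShane's formula, with an integer constant and the $\ell_1$ metric.

*Choosing a threshold.* Take a solution $(X^*,\gamma_i)$ of cost $V\le K^2n$, with $X^*\subset Q$. There is a perfect matching $\sigma$ from $X^*$ to $D_1$ with $\|\sigma\|_2^2\le4K^2n$. Let $\tau_i(t)$ be the total length of the edges of $\gamma_i$ and $\sigma$ that are longer than $t$.

Summing over $t=2K,4K,\dots,2^JK$ gives $\sum_t t\operatorname{avg}_i\tau_i(t)\le10K^2n$. Fix one such $t$ with $t\operatorname{avg}_i\tau_i(t)\le10K^2n/J$.

Move each point of $X^*$ whose $\sigma$-edge exceeds $t$ onto its partner. The new diagram $X'$ has a perfect matching $\beta$ to $D_i$ with lengths at most $2t$. Call an edge of $\gamma_i$ *long* if it exceeds $t$ or if its endpoint was moved, and *short* otherwise.

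*Truncating the flow.* Let $L=\lceil CKt\rceil$ with $C$ large. If $Q$ has side less than $L$, the original solution already has lengths at most $2L$. Otherwise divide $Q$ into a grid of rectangles with integer sides in $[L,2L]$.

Route the edges of $\gamma_i$ and $\beta$ along shortest paths of rectangles. This gives a circulation $F=F_{\rm short}+F_{\rm long}-F_\beta$. The density bound gives $|F_{\rm short}|+|F_\beta|\le\kappa=O(KtL)$. The number of long edges and $\|F_{\rm long}\|_1$ are both $O(\tau_i/t)$.

Truncate $F$ to $F'$, and put $F''=F'+F_\beta-F_{\rm short}$. This flow has the same divergence as $F_{\rm long}$. It satisfies $|F''|=O(\kappa)\le L^2/20$ and $\|F''\|_1=O(\tau_i/t)$.

*Rematching.* Delete the long edges. In each rectangle, at least $L^2-O(\kappa)\ge L^2/2$ points of $X'$ are now free or lie on a short edge inside that rectangle. Delete just enough of these internal edges for the free points of $X'$ to cover the outflow of $F''$. By the divergence identity, the free points of $D_i$ then cover the inflow.

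Match free points between adjacent rectangles according to $F''$, and match the rest within their own rectangle. This creates $O(\tau_i/t)$ edges, each of length at most $5L$.

The cost increases by $O(K^2t\operatorname{avg}_i\tau_i)=O(K^4n/J)$, which is at most $\varepsilon n$ for a suitable $J=O(K^4/\varepsilon)$. Each matching has $n$ edges of length at most $5L$, so the solution has tail scale $5L=\exp(O(K^4/\varepsilon))$. ∎
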